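# Path coalitional games with multi-edge owners: optimal inapproximability of the least core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a path coalitional game, a coalition wins if its edges connect a source to a sink. Aziz and Sørensen computed the least core when each player owns one edge, and asked what happens when a player may own several. Let $\lambda$ be the largest share of a unit reward that can be guaranteed to every winning coalition, so that $1/n\le\lambda\le1$ for $n$ players. For unrestricted ownership and every fixed $\eta\in(0,1/2)$, we prove that it is NP-hard to distinguish $\lambda\le n^{\eta-1}$ from $\lambda\ge1-o(1)$. Moreover, unless P = NP, no polynomial-time algorithm always finds a payoff guaranteeing $n^{\eta-1}$, even when $\lambda\ge1/2-\eta$. The reduction is deterministic and does not use the PCP theorem. It also shows that the minimum label path problem with $n$ labels is NP-hard to approximate within $n^{1-\eta}$. If each player owns at most $k$ edges, for fixed $k\ge2$, the threshold for approximating $\lambda$ is exactly $k$, both for path games and for their duals.

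## 1 Introduction

We study *edge path coalitional games* (EPCGs) and *vertex path coalitional games* (VPCGs). The players own parts of a network and share a unit reward for connecting a source $s$ to a sink $t$. In the dual games, the reward is for separating $s$ from $t$. A least core payoff maximizes the amount received by the worst-paid winning coalition. We denote this amount by $\lambda$. It is also the value of the zero-sum game in which a passer chooses a path and an interceptor inspects everything that belongs to one owner.

Aziz and Sørensen [2] showed that least core payoffs of all four games can be computed and verified in polynomial time, even with costs, when every edge or vertex has its own owner. They closed by asking whether their results survive without this assumption. The question matters for the intended applications, since a carrier or network operator typically owns many links.

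Exact computation then involves set covering, so the substantial question is how much stability can still be achieved efficiently. Dividing the reward equally guarantees $1/n$ to every winning coalition without looking at the network. We show that in the worst case no efficient algorithm does appreciably better.

**Contribution:**

- For EPCGs and VPCGs with unrestricted ownership, estimating $\lambda$ within a factor $n^{1-\eta}$ is NP-hard for every fixed $\eta\in(0,1)$ (Theorem 1). A factor $n$ is trivial, so the exponent is optimal.
- For the same games, unless P = NP, one cannot efficiently find a payoff that guarantees $n^{\eta-1}$, even if some payoff guarantees almost $1/2$ (Theorem 2).
- Minimum label path, and minimum satisfying assignment for monotone circuits, are NP-hard to approximate within $n^{1-\eta}$, where $n$ counts labels or inputs. They are also hard within some fixed power of the instance size (Corollary 1).
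- If each player owns at most $k$ elements, for fixed $k\ge2$, then in all four games $\lambda$ can be estimated within a factor $k$, and any smaller constant factor is NP-hard (Theorem 3).

The first two results concern path games only. We do not prove them for the duals.

## 2 Related work

Players who own several parts of a network appear in the flow games of Kalai and Zemel [14] and the shortest path games of Fragnelli et al. [10]. Algorithmic work following [2] has concentrated on one element per player. For example, Fang et al. [7] computed the nucleolus of EPCGs and VPCGs on general graphs, and Lu et al. [16] study the least core and nucleolus of flow games with public arcs.

Finding a smallest winning coalition in an EPCG with owners is the *minimum label path* problem. Hassin et al. [13] gave an $O(\sqrt{|V|})$-approximation. The strongest earlier NP-hardness factors that we know are subpolynomial, of the form $2^{\log^{1-o(1)}m}$ for instance size $m$. They come from label cover and red-blue set cover [4, 6]. Polynomial factors were known under the Dense versus Random conjecture [15]. Subpolynomial factors were likewise known for minimum monotone satisfying assignment [1, 6].

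Codes and dispersers have been used before to create gaps without PCPs. Umans [21] obtained polynomial factors for nondeterministic circuits that accept monotone sets. Marx [17] used hashing to prove parameterized inapproximability for monotone circuits. To our knowledge, polynomial-factor hardness of the nearest codeword and closest vector problems was first announced by OpenAI in 2026, through a direct reduction using Reed–Solomon evaluations. The difficulty in our setting is that the entire verification must be carried out by graph connectivity. The step that makes this possible is the path lifting argument of Lemma 3 and Proposition 1.

Our other tools are known. Lemma 1 is pairwise independent sampling [5]. Lemma 2 is the list recovery argument for folded Reed–Solomon codes of Guruswami and Rudra [11]; see also [12]. The pruning in Theorem 2 follows the idea behind Selman's work on selective sets [20]. Theorem 3 adapts Feige's multi-prover systems [8] and the randomization of solutions used by Feige and Kilian [9].

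## 3 Preliminaries

### 3.1 Games

Graphs may have parallel edges. They have distinct terminals $s,t$ and contain an $s$-$t$ path. The player set is $N$, and $n=|N|$.

**Definition 1 (Path coalitional games with owners).** In an EPCG, every edge is owned by one player. In a VPCG, every nonterminal vertex is owned by one player, and there is no edge from $s$ to $t$. A coalition $S\subseteq N$ *wins*, or *enables* the network, if its members own all edges, respectively all inner vertices, of some $s$-$t$ path. The game is *$k$-bounded* if nobody owns more than $k$ elements.

**Definition 2 (Dual game).** A coalition $S$ wins the dual game if $N\setminus S$ loses the original game.

Winning coalitions have value 1 and losing coalitions have value 0. These games are the cost-based generalizations of [2] with zero costs and unit reward, so our hardness results extend to the model with costs.

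**Observation 1.** *An undirected EPCG can be converted in polynomial time into a directed EPCG, or into a directed or undirected VPCG, with the same players and winning coalitions. The conversion into a VPCG preserves $k$-boundedness.*

To obtain a VPCG, take the line graph and join new terminals to the edges that were incident with $s$ and $t$. To obtain directed versions, replace each edge by two opposite arcs.

We shall compose two-terminal networks in series and in parallel. A coalition enables a series composition exactly when it enables every part. It enables a parallel composition exactly when it enables some part.

### 3.2 Cooperative solutions

A *payoff* is a vector $x\ge0$ with $x(N)=1$, where $x(S)=\sum_{i\in S}x_i$.

**Definition 3 (Least core).** The *guarantee* of a payoff $x$ is
$$g(x)=\min\{x(S):S\text{ wins}\}.$$
Let $\lambda=\max_x g(x)$. The *least core* is the set of payoffs attaining this maximum.

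Thus $x$ lies in the $\epsilon$-core exactly when $g(x)\ge1-\epsilon$, and the smallest feasible $\epsilon$ is $1-\lambda$. Equal division shows that $\lambda\ge1/n$. To *estimate $\lambda$ within a factor $K$* is to output a number in $[\lambda,K\lambda]$.

**Observation 2.** *If some random winning coalition contains each player with probability at most $p$, then $\lambda\le p$. If every winning coalition has at least $pn$ members, then $\lambda\ge p$.*

For the first statement, the expected value of $x(S)$ is at most $p$ for every payoff $x$. For the second, use equal division.

## 4 Least core of path coalitional games with owners

Our reduction turns a formula into a network as follows. An assignment $z$ can be reached by a walk in the Boolean cube, and a walk that never changes coordinate $j$ certifies the value of $z_j$. The cube is too large to build, so we project it to a graph of polynomial size. The projection creates many spurious connections. We show, however, that for every coalition that is not almost all of $N$, one of our projections leaves it only walks that lift to a small set of assignments. The projection is injective on that set.

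Fix an integer $d\ge1$ and put $D=2d$. Let $\varphi$ be a CNF formula with $r\ge2$ variables and at least one clause, each clause having one to three literals. Let $B$ be a power of two that is at least $Dr$ and at least the number of clauses. Set
$$q=B^{2D+1},\qquad L=2D(2D+1)+1,\qquad\text{so that}\qquad B^L=Bq^{2D}.$$
Let $\mathbb F$ be the field with $q$ elements, and let $\gamma$ generate its multiplicative group. Both can be found by exhaustive search in time polynomial in $q$.

The player set is $N=\mathbb F^d$. A *symbol* is a vector $y=(u,w)\in\mathbb F^d\times\mathbb F^d=\mathbb F^D$. It determines the set of players
$$\operatorname{line}(y)=\{u+\tau w:\tau\in\mathbb F\}.$$

**Lemma 1.** *If $S\subseteq N$ omits more than a fraction $1/B$ of the players, then fewer than $(q/B^2)^D$ symbols $y$ satisfy $\operatorname{line}(y)\subseteq S$.*

*Proof.* Let $\rho>1/B$ be the omitted fraction. For uniformly random $(u,w)$, the $q$ points $u+\tau w$ are uniform and pairwise independent. The number of $\tau$ with $u+\tau w\notin S$ therefore has mean $\rho q$ and variance at most $\rho q$. By Chebyshev's inequality, it is zero with probability at most $1/(\rho q)<B^{-2D}$. There are $q^D$ symbols. ∎

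For an assignment $z\in\mathbb F_2^r$ and $\alpha\in\mathbb F$, define
$$f_z(X)=\sum_{j=1}^r z_jX^{j-1},\qquad E_\alpha(z)=\big(f_z(\alpha),f_z(\gamma\alpha),\dots,f_z(\gamma^{D-1}\alpha)\big).$$
Since $\mathbb F$ has characteristic two, each $E_\alpha$ is an additive map from assignments to symbols. Given a set $Y$ of symbols, call $z$ *heavy* if $E_\alpha(z)\in Y$ for more than $q/B$ values of $\alpha$.

**Lemma 2.** *If $|Y|<(q/B^2)^D$, then at most $q^D$ assignments are heavy.*

*Proof.* Put $h=q/B^2$. The polynomials over $\mathbb F$ in $D$ variables with all individual degrees below $h$ form a space of dimension $h^D>|Y|$. Hence some nonzero polynomial $Q$ in this space vanishes on $Y$.

If $z$ is heavy, then
$$Q\big(f_z(X),f_z(\gamma X),\dots,f_z(\gamma^{D-1}X)\big)$$
has more than $q/B$ roots and degree less than $Dhr\le q/B$. So it is the zero polynomial.

Let $\theta$ be a root of $X^{q-1}-\gamma$ in an extension field. Then $\theta^{q^i}=\gamma^i\theta$, and therefore $f_z(\gamma^i\theta)=f_z(\theta)^{q^i}$. It follows that, for heavy $z$, the element $f_z(\theta)$ is a root of
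$$Q\big(T,T^q,\dots,T^{q^{D-1}}\big).$$
Because $h\le q$, distinct monomials of $Q$ give distinct powers of $T$. This polynomial is thus nonzero, and its degree is below $q^D$.

Finally, $\theta$ has the $q-1$ distinct conjugates $\gamma^i\theta$, so its degree over $\mathbb F$ is $q-1\ge r$. Hence $z\mapsto f_z(\theta)$ is injective, and the bound follows. ∎

A *seed* is a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_L)\in\mathbb F^L$. It defines the additive *fingerprint* map
$$\Phi_{\boldsymbol\alpha}(z)=\big(E_{\alpha_1}(z),\dots,E_{\alpha_L}(z)\big)\in\Omega,\qquad\Omega=(\mathbb F^D)^L.$$
A *cube walk* is a sequence of assignments that starts at a vector of Hamming weight at most one and changes one coordinate in each step. Its length is unrestricted.

**Lemma 3.** *If $|Y|<(q/B^2)^D$, there is a seed $\boldsymbol\alpha$ such that*

1. *distinct heavy assignments have distinct fingerprints, and*
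2. *every cube walk whose fingerprints all lie in $Y^L$ consists of heavy assignments.*

*Proof.* Let $\partial$ be the set of assignments that are not heavy and either have weight at most one or differ from a heavy assignment in one coordinate. This set does not depend on the seed. By Lemma 2,
$$|\partial|\le r+1+rq^D\le q^{2D}/2.$$

Choose the seed uniformly at random. Each $z\in\partial$ has its fingerprint in $Y^L$ with probability at most $B^{-L}$, because it is not heavy.

For $z\ne z'$, the polynomials $f_z$ and $f_{z'}$ agree at fewer than $r$ points. The two fingerprints therefore coincide with probability at most $(r/q)^L\le B^{-L}$. There are at most $q^{2D}/2$ pairs of heavy assignments.

The probability that any of these events occurs is at most $q^{2D}B^{-L}=1/B<1$. Fix a seed for which none occurs. Then (1) holds. If a walk violated (2), its first non-heavy member would belong to $\partial$ and have its fingerprint in $Y^L$, which we have excluded. ∎

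We can now build the network.

**Proposition 1.** *For fixed $d$, one can construct in time $B^{O(1)}$ an undirected EPCG $G(\varphi)$ on the player set $N=\mathbb F^d$ with the following properties.*

1. *If $\varphi$ is satisfiable, there is a set $T\subseteq N$ with $|T|\le q^3$ such that every translate $b+T$, $b\in\mathbb F^d$, wins.*
2. *If $\varphi$ is unsatisfiable, every winning coalition has at least $(1-1/B)|N|$ members.*

*Proof.* **Construction.** For a nonempty set $R$ of players, a *link requiring $R$* is a path with new inner vertices and one edge owned by each member of $R$. For $b\in\mathbb F^d$ and $\omega=(y_1,\dots,y_L)\in\Omega$, put
$$R_b(\omega)=b+\bigcup_{i=1}^L\operatorname{line}(y_i).$$

Write a literal as an equation $z_j=\beta$ with $\beta\in\mathbb F_2$, and let $e_1,\dots,e_r$ be the unit vectors. Given a shift $b$, a seed $\boldsymbol\alpha$, a target $a\in\Omega$ and a literal $z_j=\beta$, define a *gadget*. It has two terminals, a vertex for every $\omega\in\Omega$, and the following links:

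- a link from the first terminal to $\omega_0=\Phi_{\boldsymbol\alpha}(\beta e_j)$, requiring $R_b(\omega_0)$;
- a link between distinct vertices $\omega,\omega'$, requiring $R_b(\omega)\cup R_b(\omega')$, whenever $\omega'-\omega=\Phi_{\boldsymbol\alpha}(e_i)$ for some $i\ne j$;
- a link from $a$ to the second terminal, requiring $R_b(a)$.

Compose disjoint copies of these gadgets according to
$$\bigvee_{b\in\mathbb F^d}\ \bigwedge_{\boldsymbol\alpha\in\mathbb F^L}\ \bigvee_{a\in\Omega}\ \bigwedge_{C\text{ a clause}}\ \bigvee_{\ell\text{ a literal of }C}\operatorname{gadget}(b,\boldsymbol\alpha,a,\ell),\tag{1}$$
where $\wedge$ denotes series composition and $\vee$ denotes parallel composition. The result is $G(\varphi)$.

There are at most $3Bq^{d+L+DL}$ gadgets. Each has at most $rq^{DL}+2$ links, and each link has at most $2Lq$ edges. Since $d$, $D$ and $L$ are constants, the size and construction time are $B^{O(1)}$.

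**Satisfiable formulas.** Let $z$ satisfy $\varphi$. For $0\le i\le r$ and $1\le j\le r$, let $z^{i,j}$ agree with $z$ on $\{1,\dots,i\}\cup\{j\}$ and be zero elsewhere. Define
$$T=\bigcup_{i,j}\ \bigcup_{\alpha\in\mathbb F}\operatorname{line}\big(E_\alpha(z^{i,j})\big).$$
Then $|T|\le r(r+1)q^2\le q^3$. For every seed and all $i,j$, the coalition $b+T$ contains $R_b(\Phi_{\boldsymbol\alpha}(z^{i,j}))$.

Consider branch $b$ of (1). For each seed, choose $a=\Phi_{\boldsymbol\alpha}(z)$. For each clause, choose a literal $z_j=\beta$ that $z$ satisfies. The sequence $z^{0,j},\dots,z^{r,j}$ leads from $\beta e_j$ to $z$. Each step changes at most one coordinate, and never coordinate $j$. After consecutive repetitions are removed, its fingerprints form a walk in the gadget from $\omega_0$ to $a$. The coalition $b+T$ enables the links of this walk and both terminal links. Hence $b+T$ wins.

**Unsatisfiable formulas.** Suppose that $S$ wins and omits more than a fraction $1/B$ of the players. We show that $\varphi$ is satisfiable.

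Choose a branch $b$ of (1) that $S$ enables, and set
$$Y=\{y\in\mathbb F^D:b+\operatorname{line}(y)\subseteq S\}.$$
Then $R_b(\omega)\subseteq S$ if and only if $\omega\in Y^L$. Lemma 1, applied to $S-b$, gives $|Y|<(q/B^2)^D$. Let $\boldsymbol\alpha$ be the seed supplied by Lemma 3.

The seeds are composed in series, so $S$ enables the part belonging to $\boldsymbol\alpha$. There is therefore one target $a$ such that every clause has a literal whose gadget, with parameters $b,\boldsymbol\alpha,a$, is enabled.

Take such a literal $z_j=\beta$ and an enabled path through its gadget. The path visits vertices $\omega_0,\omega_1,\dots,\omega_m=a$ of $\Omega$. All of them lie in $Y^L$, since each is an end of an enabled link. For each step $u$, choose $i_u\ne j$ with $\omega_u-\omega_{u-1}=\Phi_{\boldsymbol\alpha}(e_{i_u})$. Lift the path to the cube by setting
$$p_0=\beta e_j,\qquad p_u=p_{u-1}+e_{i_u}.$$
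Additivity gives $\Phi_{\boldsymbol\alpha}(p_u)=\omega_u$ for all $u$. By Lemma 3(2), $p_m$ is heavy. Its fingerprint is $a$, and its $j$-th coordinate is $\beta$.

Thus every clause is satisfied by a heavy assignment with fingerprint $a$. By Lemma 3(1), there is only one such assignment. It satisfies $\varphi$. ∎

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c>0$ such that it is NP-hard to distinguish the following cases for an undirected EPCG with $n$ players and unrestricted ownership:*

1. *some winning coalition has at most $n^\eta$ members, and $\lambda\le n^{\eta-1}$;*
2. *every winning coalition has at least $(1-n^{-c})n$ members, and $\lambda\ge1-n^{-c}$.*

*The instances have $n^{O(1)}$ edges, with exponent depending on $\eta$. In particular, estimating $\lambda$ within $n^{1-\eta}$ is NP-hard. The same holds for directed EPCGs and for directed and undirected VPCGs.*

*Proof.* We reduce from 3SAT. Apply Proposition 1 with $d=\lceil3/\eta\rceil$ and $B$ linear in the size of the formula. Then $n=q^d=B^{d(4d+1)}$.

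If $\varphi$ is satisfiable, then $|T|\le n^{3/d}\le n^\eta$. A uniformly random translate of $T$ contains each player with probability $|T|/n$, so Observation 2 gives case 1. If $\varphi$ is unsatisfiable, the same observation gives case 2 with $c=1/(d(4d+1))$.

Using $\eta/2$ in place of $\eta$ makes the ratio between the two cases exceed $n^{1-\eta}$ once $B$ is above a suitable constant. Observation 1 covers the other games. ∎

In the usual parametrization, the least core value $1-\lambda$ is at most $n^{-c}$ in one case and at least $1-n^{\eta-1}$ in the other. Verifying a given payoff is also hard, since the guarantee of equal division has the same gap.

Theorem 1 does not yet rule out an algorithm that finds a good payoff without knowing how good it is. The next theorem does.

**Theorem 2.** *Fix $\eta\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm finds a payoff $x$ with $g(x)\ge n^{\eta-1}$ in every undirected EPCG with unrestricted ownership and $\lambda\ge1/2-\eta$. The same holds for directed EPCGs and for directed and undirected VPCGs.*

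*Proof.* Suppose that $A$ is such an algorithm, and let $\varphi$ be a 3CNF formula with $r$ variables and $m$ clauses. Put $d=\lceil6/\eta\rceil$. Choose a power of two $B\ge\max(Dr,m+r,1/\eta)$, linear in the size of $\varphi$, such that $n_0=q^d$ satisfies $n_0^{\eta/2}>4$.

Call a prefix of an assignment *extendable* if it extends to a satisfying assignment. We first show how to discard one of any $n_0$ given prefixes so that, if any of them was extendable, an extendable one remains.

Let $\varphi_j$ be $\varphi$ together with unit clauses fixing the $j$-th prefix. Build all networks $G(\varphi_j)$ on the same player set $\mathbb F^d$. Put each in series with one edge owned by a new player, called *selector $j$*, and compose the results in parallel. This game has $n=2n_0$ players. Run $A$ on it and discard the prefix of a least-paid selector. If $A$ fails to return a payoff within its time bound, discard any prefix.

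Discarding is harmless unless exactly one prefix, say the $j$-th, is extendable. In that case, consider the payoff that gives $1/2$ to selector $j$ and divides the rest equally over $\mathbb F^d$. By Proposition 1(2), a winning coalition contains selector $j$ or at least a fraction $1-1/B$ of $\mathbb F^d$. Hence $\lambda\ge(1-1/B)/2\ge1/2-\eta$. So $A$ returns a payoff $x$ with
$$g(x)\ge(2n_0)^{\eta-1}>2n_0^{\eta/2-1}.$$
On the other hand, selector $j$ wins together with any translate of the set $T$ for $\varphi_j$. Averaging over the translates gives
$$g(x)\le x_j+q^3/n_0\le x_j+n_0^{\eta/2-1}.$$
Therefore $x_j>1/n_0$. A least-paid selector receives at most $1/n_0$, so the extendable prefix is kept.

Now start with a list containing the empty prefix. In each of $r$ rounds, replace every prefix by its two one-bit extensions. Then apply the discarding step to groups of $n_0$ prefixes until fewer than $n_0$ remain. If $\varphi$ is satisfiable, the list always contains an extendable prefix. At the end, test the remaining complete assignments. This decides 3SAT with $O(rn_0)$ calls to $A$. Observation 1 covers the other games. ∎

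The construction also has consequences outside cooperative game theory.

**Corollary 1.** *For every fixed $\eta\in(0,1)$, the following problems are NP-hard to approximate within $n^{1-\eta}$:*

1. *finding an $s$-$t$ path with the fewest distinct labels in an undirected graph with $n$ edge labels;*
2. *finding a satisfying assignment of least weight for a monotone circuit with $n$ inputs.*

*There is also an absolute constant $c>0$ such that both are NP-hard to approximate within $m^c$, where $m$ is the instance size.*

*Proof.* Regard owners as labels, and apply Theorem 1 with $\eta/2$. For (2), note that $s$-$t$ connectivity has a monotone circuit of polynomial size, obtained by computing reachability within $1,2,\dots,|V|$ steps. Give each edge the input variable of its owner. For the last statement, fix $\eta=1/2$ and use $m=n^{O(1)}$. ∎

## 5 A closer look at games with bounded ownership

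The owners in Section 4 hold many edges. With at most $k$ elements per player, the method of [2] still gives an approximation, and its factor cannot be improved.

**Theorem 3.** *Fix $k\ge2$. Consider $k$-bounded EPCGs, VPCGs or their duals, on directed or undirected graphs.*

1. *In polynomial time, one can estimate $\lambda$ within a factor $k$ and find a payoff with guarantee at least $\lambda/k$.*
2. *For every fixed $\eta\in(0,1)$, estimating $\lambda$ within $k-\eta$ is NP-hard. For EPCGs and their duals, this holds on series-parallel graphs.*

*Proof.* **Algorithm.** Given $x$, let every element have weight equal to the payoff of its owner. Let $\mu(x)$ be the minimum weight of an $s$-$t$ path, or of an $s$-$t$ cut in the dual games. Every owner on a path or cut is counted at least once and at most $k$ times. Therefore
$$g(x)\le\mu(x)\le k\,g(x).$$
Maximizing $\mu$ over all payoffs is a linear program whose separation problem is a shortest path or minimum cut computation. As in [2], the ellipsoid method finds a maximizer $x^*$ in polynomial time. It satisfies $\lambda\le\mu(x^*)\le k\,g(x^*)\le k\lambda$.

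**A two-prover test.** We use two published results.

- For some $\delta>0$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\delta$ of the edges monochromatic [3, 18].
- If a two-prover game has value at most a constant below one and answer sets of constant size, then the value of its parallel repetition decreases exponentially, at a rate depending only on these constants [19].

Choose a uniformly random edge and a uniformly random endpoint. The first prover receives the edge and returns one of its six proper colourings. The second receives the endpoint and returns a colour. They pass if they agree on the endpoint. In the negative case above, they pass with probability at most $1-\delta/2$.

Repeat this test in parallel a constant number of times, so that the passing probability in the negative case is at most $\theta$, where $\binom k2\theta<\eta$. Let $\mathcal T$ be the set of equally likely question pairs, and $\Sigma$ the answer set of the first prover. For a given question pair, each first answer determines a unique accepted second answer.

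In the positive case, permute the colours of a proper colouring independently at random in each repetition. This gives random strategies that always pass, and whose first answer to any fixed question is uniform on $\Sigma$.

**The game.** Let $\Pi=\{(i,j):1\le i<j\le k\}$. The players are the pairs
$$(\tau,\sigma)\in\mathcal T^\Pi\times\Sigma^\Pi.$$
Think of $k$ parties. In coordinate $(i,j)$, party $i$ acts as first prover and party $j$ as second prover. The *$i$-view* of $\tau$ is the tuple of questions that party $i$ receives. A player $(\tau,\sigma)$ *prescribes* an answer tuple to party $i$: the entry of $\sigma$ where $i$ is first prover, and the accepted second answer where $i$ is second prover.

Consider the monotone formula
$$\bigwedge_{i=1}^k\ \bigwedge_{i\text{-views }Q}\ \bigvee_{\text{answers }A\text{ to }Q}\ \bigwedge_{\tau\text{ with }i\text{-view }Q}\ \bigvee_{\sigma:\,(\tau,\sigma)\text{ prescribes }A\text{ to }i}\big[(\tau,\sigma)\in S\big].\tag{2}$$
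Every player occurs exactly once for each $i$. Reading $\wedge$ as series and $\vee$ as parallel gives a $k$-bounded series-parallel EPCG whose winning coalitions are those satisfying (2). Exchanging series and parallel gives an EPCG whose dual has these winning coalitions. Orienting edges from $s$ to $t$ gives the directed versions, and Observation 1 gives the vertex versions. Put $p=|\Sigma|^{-|\Pi|}$.

**The gap.** In the positive case, draw the random perfect strategies independently for each coordinate in $\Pi$. For every $\tau$, include the player $(\tau,\sigma)$ in which $\sigma$ lists the first answers. This coalition satisfies (2) and contains each player with probability $p$. By Observation 2, $\lambda\le p$.

In the negative case, let $S$ satisfy (2). Fix a satisfying choice of $A$ for every party and view. For each $\tau$, the coalition then contains players $(\tau,\sigma^1),\dots,(\tau,\sigma^k)$ that prescribe the chosen answers to parties $1,\dots,k$, respectively.

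If $\sigma^i=\sigma^j$ with $i<j$, then parties $i$ and $j$ pass the test in coordinate $(i,j)$. Once all other coordinates of $\tau$ are fixed, their answers in that coordinate are strategies for the repeated two-prover test. For uniform $\tau$, the event $\sigma^i=\sigma^j$ therefore has probability at most $\theta$.

The number of distinct $\sigma^i$ is at least $k$ minus the number of coinciding pairs. Summing over $\tau$ gives
$$|S|\ge\Big(k-\tbinom k2\theta\Big)|\mathcal T|^{|\Pi|}>(k-\eta)pn.$$
By Observation 2, $\lambda>(k-\eta)p$. An estimate within $k-\eta$ thus distinguishes the two cases. ∎

## 6 Conclusion

The assumption of one element per player in [2] is essential, and we have measured the cost of dropping it. Unless P = NP, the best constant factor for estimating $\lambda$ with at most $k$ elements per player is $k$. With unrestricted ownership, the best factor for path games is $n^{1-o(1)}$, and equal division is essentially optimal in the worst case among efficient methods.

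Two questions remain. Our lifting argument follows paths inside a coalition and does not apply to cuts, so we leave open whether Theorem 1 holds for the dual games. Also, our exponent is optimal in the number of players but small in the size of the graph. It would be interesting to know whether the $O(\sqrt{|V|})$-approximation of [13] is essentially best possible.
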